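# On the price of properness for individual VC classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the optimal risk of proper learning in the realizable case, for every class of VC dimension $d$ on a countable domain and every sample size $n\ge d$. It is $d/n+\Delta_n$, where $\Delta_n$ is the most by which the minimum risk can exceed twice the expected minimum empirical risk. This quantity is what remains of the conditional mutual information (CMI) generalization bound once the learner is deleted from it. As consequences, we identify the classes that can be properly learned at the rate $O(d/n)$, and we show that, up to constant factors, high confidence and noise cost a proper learner only additive terms.

## 1. Introduction

Haghifam, Dziugaite, Moran, and Roy (2020) refute two conjectures of Steinke and Zakynthinou (2020b) by exhibiting VC classes with no accurate proper learner of bounded CMI. Such a learner would have risk $O(1/n)$, which a lower bound of Bousquet et al. (2020) forbids. They go on to conjecture that every class properly learnable at the rate $O(d/n)$ has an accurate proper learner with CMI $O(d)$.

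Both the argument and the conjecture depend on the optimal proper risk of a given class, which, as far as we know, has not been determined. Bousquet et al. show that, for a finite class with hollow star number $k$ and for large $n$, its order lies between $(d+\log k)/n$ and $dk^2\log k/n$. No function of $d$, $k$, and $n$ can close this gap (Example 3.1).

In this note, we show that the optimal proper risk is of order

$$\frac dn+\sup_{\mathcal D}\Big\{\inf_{h\in\mathcal H}R_{\mathcal D}(h)-2\,\mathbb E\min_{h\in\mathcal H}\hat R_{S_n}(h)\Big\}.$$

The supremum involves no learner, and only *unrealizable* distributions can make it positive. Nevertheless, it governs learning from realizable ones. The main step is a rounding lemma, which turns a distribution over hypotheses that rarely err together into a distribution over hypotheses that rarely err.

## 2. Preliminaries

Let $\mathcal X$ be countable, $\mathcal Y=\{0,1\}$, and $\mathcal Z=\mathcal X\times\mathcal Y$. Throughout, $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has at least three elements and finite VC dimension $d$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

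Write $\operatorname{err}(h)=\{(x,y):h(x)\ne y\}$. The risk of $h$ under a distribution $\mathcal D$ on $\mathcal Z$ is $R_{\mathcal D}(h)=\mathcal D(\operatorname{err}(h))$. Its empirical risk $\hat R_{S_n}(h)$ is the fraction of entries of $S_n\sim\mathcal D^n$ that lie in $\operatorname{err}(h)$. Put

$$R_{\mathcal D}(\mathcal H)=\inf_{h\in\mathcal H}R_{\mathcal D}(h),\qquad \hat R_{S_n}(\mathcal H)=\min_{h\in\mathcal H}\hat R_{S_n}(h).$$

We call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has risk zero. A *hollow star* is a finite sequence of examples that no $h\in\mathcal H$ fits, but that can be fitted after any one label is flipped. The *hollow star number* is the supremum of the lengths of hollow stars.

A learner $\mathcal A=(\mathcal A_n)$ may be randomized, and it is *proper* if its output always lies in $\mathcal H$. Let $Z$ be a $2\times n$ array of independent draws from $\mathcal D$, let $U$ be independent and uniform on $\{0,1\}^n$, and let $S_n=Z_U=(Z_{U_j,j})_{j\le n}$. Steinke and Zakynthinou (2020a) define $\mathrm{CMI}_{\mathcal D}(\mathcal A_n)=I(\mathcal A_n(S_n);U\mid Z)$ and prove that

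$$\mathbb E R_{\mathcal D}(\mathcal A_n(S_n))\le 2\,\mathbb E\hat R_{S_n}(\mathcal A_n(S_n))+\frac{3\,\mathrm{CMI}_{\mathcal D}(\mathcal A_n)}{n}.\tag{1}$$

The *optimal proper risk* is

$$r_n(\mathcal H)=\inf_{\mathcal A\text{ proper}}\ \sup_{\mathcal D\text{ realizable}}\mathbb E R_{\mathcal D}(\mathcal A_n(S_n)).$$

Let $\mathcal M^{\mathcal H}_{\rm prop}(\epsilon,\delta)$ be the least $n$ for which some proper learner has $\mathbb P(R_{\mathcal D}(\mathcal A_n(S_n))\ge\epsilon)\le\delta$ under every realizable $\mathcal D$. The classical lower bounds of Blumer et al. (1989) and Ehrenfeucht et al. (1989) give

$$\mathcal M^{\mathcal H}_{\rm prop}(\epsilon,\delta)\ge c\,\frac{d+\log(1/\delta)}{\epsilon}\qquad\text{for }\epsilon\in(0,\tfrac18),\ \delta\in(0,\tfrac1{100}).\tag{2}$$

## 3. A Question

Suppose that an empirical risk minimizer for $\mathcal H$ has CMI at most $f$ under every distribution, realizable or not. By (1), the following two statements then hold with $\epsilon=3f/n$.

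**Statement 1.** *Some proper learner has expected risk at most $\epsilon$ under every realizable distribution.*

**Statement 2.** *Every distribution $\mathcal D$ satisfies $R_{\mathcal D}(\mathcal H)\le2\,\mathbb E\hat R_{S_n}(\mathcal H)+\epsilon$.*

Haghifam et al. (2020) obtain their contradiction from Statement 1. Statement 2 looks unrelated. It says that a good hypothesis exists whenever samples are easy to fit, and it gives no way to find one. It is also vacuous for every distribution covered by Statement 1.

**Question.** *Are the two statements equivalent, for every class and every $\epsilon\ge d/n$, up to a universal constant factor in $\epsilon$?*

We call the least $\epsilon$ in Statement 2 the *hollowness* of $\mathcal H$ at sample size $n$:

$$\Delta_n=\Delta_n(\mathcal H)=\sup_{\mathcal D}\big\{R_{\mathcal D}(\mathcal H)-2\,\mathbb E\hat R_{S_n}(\mathcal H)\big\}\in[0,1].$$

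**Example 3.1.** Let $k$ be large, and take $d$ disjoint blocks of $k$ points. Let $\mathcal H$ consist of the functions with exactly one 1 in each block. Let $\mathcal D$ be uniform on all $dk$ points, labeled 0, so that $R_{\mathcal D}(\mathcal H)=1/k$. Take $n=\lfloor\frac12dk\log k\rfloor$.

The least sample count in a block is at most the count of its first point, and it is zero unless all the other points of the block appear. By the coupon collector's estimate, its mean is at most $n/(4dk)$. Hence $\mathbb E\hat R_{S_n}(\mathcal H)\le1/(4k)$, and $\Delta_n\ge1/(2k)\ge c\,d\log k/n$.

Now keep one block and replace the others by $d-1$ freely labeled points. The new class has $k2^{d-1}$ elements, so every proper learner has CMI at most $d+\log k$. By (1), $\Delta_n\le3(d+\log k)/n$. Both classes have VC dimension $d$ and hollow star number $k$. ◁

## 4. A Characterization of Proper Learning

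In this section, we answer the question affirmatively. We begin by showing that a proper learner certifies small hollowness. The argument is a relative of the reduction from property testing to proper learning of Goldreich, Goldwasser, and Ron (1998).

**Lemma 4.1.** *Suppose that a proper learner satisfies $\mathbb P(R_{\mathcal D}(\mathcal A_n(S_n))>\epsilon)\le1/4$ for every realizable $\mathcal D$. Then $\Delta_n\le35\epsilon+6/n$.*

*Proof.* Fix an arbitrary $\mathcal D$, and let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. Put $\rho=R_{\mathcal D}(\mathcal H)$, $t=n\hat R_S(\mathcal H)$, and $\gamma=1/20$.

Independently of $S$, draw $i_0$ uniformly from $[n]$. Declare each $j\in[n]$ *fresh* independently with probability $\gamma$. If $j$ is fresh, draw $i_j$ uniformly from $[n]$, and otherwise set $i_j=i_0$. Let $W=\mathcal A_n(z_{i_1},\dots,z_{i_n})$ and $N=n\hat R_S(W)$. Let $B$ be the event that at most $n/5$ indices are fresh. We estimate $\mathbb E[2^{-N}\mathbf 1_B]$ in two ways.

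On $B$, at least $4n/5-1$ entries of $S$ are not shown to the learner. Given the indices, the entries shown, and $W$, each unseen entry is misclassified independently with probability $R_{\mathcal D}(W)$. Since $W\in\mathcal H$, this probability is at least $\rho$. Thus

$$\mathbb E[2^{-N}\mathbf 1_B]\le e^{-\rho(4n/5-1)/2}\le2e^{-2n\rho/5}.\tag{3}$$

Next, condition on a sample $S$ with $t\le n/2$. Let $G$ be the set of indices on which a fixed empirical risk minimizer is correct, and put $g=|G|/n=1-t/n$. The event $F=\{i_0,\dots,i_n\in G\}$ has probability

$$g(1-\gamma t/n)^n\ge\tfrac12e^{-t/10}.$$

Given $F$ and $i_0$, the indices are independently fresh with probability $\gamma'=\gamma g/(1-\gamma+\gamma g)\in[\gamma g,\gamma]$. The learner then receives an i.i.d. sample from the realizable distribution

$$\frac{\gamma'}{|G|}\sum_{i\in G}\delta_{z_i}+(1-\gamma')\,\delta_{z_{i_0}}.$$

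With conditional probability at least $3/4$, it therefore errs on at most $|G|\epsilon/\gamma'\le20n\epsilon$ indices of $G$. By Markov's inequality, $B$ also has conditional probability at least $3/4$. Hence

$$\mathbb E[2^{-N}\mathbf 1_B\mid S]\ge\tfrac14e^{-t/10}\,2^{-t-20n\epsilon}\ge\tfrac14e^{-4t/5-14n\epsilon}.\tag{4}$$

When $t>n/2$, we have $n\rho-2t<0$. Together with (3) and (4), this gives

$$\mathbb E\,e^{\frac25(n\rho-2t)}\le1+8e^{14n\epsilon}\le9e^{14n\epsilon}.$$

By Jensen's inequality, $n\rho-2\,\mathbb Et\le35n\epsilon+6$. ∎

The converse needs three lemmas. The first is a variant of the sequential coupling of Marton (1986). Thinning the target distribution makes the cost linear in the divergence.

**Lemma 4.2.** *Let $P$ be a distribution on a finite set containing a point $z_0$, and let $P'=(P+\delta_{z_0})/2$. A sequence $(V_1,\dots,V_n)$ with law $Q\ll P^n$ can be coupled with $(V'_1,\dots,V'_n)\sim(P')^n$ so that*

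$$\mathbb E\,\big|\{i:V_i'\notin\{V_i,z_0\}\}\big|\le\mathrm{KL}(Q\,\|\,P^n).$$

*Proof.* Let $Q_i$ be the conditional law of $V_i$ given $V_1,\dots,V_{i-1}$. If $V_i=z$, set $V_i'=z$ with probability $\min\{1,P(z)/(2Q_i(z))\}$, using fresh randomness. Otherwise draw $V_i'$ from the normalization of the measure $\frac12\delta_{z_0}+(\frac12P-Q_i)_+$. Given the past of both sequences, $V_i'$ has law $P'$. It falls outside $\{V_i,z_0\}$ with probability at most $\sum_z(\frac12P(z)-Q_i(z))_+$.

The function $\varphi(u)=u\log u-u+1$ is nonnegative, and on $[0,1]$ it satisfies $\varphi(u)\ge(1-u)^2/2\ge\frac12-u$. The last sum is therefore at most

$$\sum_{z:P(z)>0}P(z)\,\varphi\big(Q_i(z)/P(z)\big)=\mathrm{KL}(Q_i\,\|\,P).$$

Take expectations, sum over $i$, and apply the chain rule. ∎

The second lemma is the rounding step. For $\lambda>0$, a finitely supported distribution $\mu$ on $\mathcal H$, and a finite measure $w$ on $\mathcal Z$, define

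$$\Psi_\mu(w)=\mathbb E_{(h,h')\sim\mu\otimes\mu}\exp\big(\lambda\,w(\operatorname{err}(h)\cap\operatorname{err}(h'))\big).$$

**Lemma 4.3.** *Let $\mathcal X_0\subseteq\mathcal X$ be finite and nonempty, and let $0<\lambda\le2n$. For every such $\mu$, there is a finitely supported distribution $\nu$ on $\mathcal H$ such that, simultaneously for all measures $w$ on $\mathcal X_0\times\mathcal Y$ of total mass $|w|\le1$,*

$$\mathbb E_{h\sim\nu}\,w(\operatorname{err}(h))\le\frac{8n}{\lambda}\,\Delta_n+\frac{16}{\lambda}\log\big(4\Psi_\mu(w)\big).$$

*Proof.* First fix $w$. Pick $x_0\in\mathcal X_0$ and a label $y_0$ such that $\mu\{h:h(x_0)=y_0\}\ge1/2$. Let $\mu_0$ be $\mu$ conditioned on this event. Put

$$z_0=(x_0,y_0),\qquad\beta=\frac{\lambda}{4n}\le\frac12,\qquad P=\beta w+(1-\beta|w|)\,\delta_{z_0}.$$

Let $Q$ be the law of the sequence $V$ obtained by drawing $h\sim\mu_0$ and then drawing $n$ independent examples from $P$ conditioned on $h$ being correct.

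For $h,h'$ in the support of $\mu_0$, let $a$, $a'$, and $v$ be the $P$-measures of $\operatorname{err}(h)$, $\operatorname{err}(h')$, and their intersection. Neither hypothesis errs on $z_0$, so $a,a'\le1/2$ and $v=\beta w(\operatorname{err}(h)\cap\operatorname{err}(h'))$. By Jensen's inequality,

$$\mathrm{KL}(Q\,\|\,P^n)\le\log\mathbb E_{P^n}\Big(\frac{dQ}{dP^n}\Big)^2=\log\mathbb E_{\mu_0\otimes\mu_0}\Big(\frac{1-a-a'+v}{(1-a)(1-a')}\Big)^n.$$

The last fraction is at most $1+4v$, and $\mu_0\le2\mu$. Hence $\mathrm{KL}(Q\,\|\,P^n)\le\log(4\Psi_\mu(w))$.

Some hypothesis in $\mathcal H$ fits both $V$ and $z_0$. By Lemma 4.2, an i.i.d. sample $V'$ from $P'=(P+\delta_{z_0})/2$ therefore satisfies

$$n\,\mathbb E\hat R_{V'}(\mathcal H)\le\log(4\Psi_\mu(w)).$$

Since $P'\ge\beta w/2$, the definition of $\Delta_n$ yields

$$\min_{h\in\mathcal H}w(\operatorname{err}(h))\le\frac2\beta R_{P'}(\mathcal H)\le\frac{8n}{\lambda}\,\Delta_n+\frac{16}{\lambda}\log\big(4\Psi_\mu(w)\big).\tag{5}$$

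It remains to make the choice of hypothesis independent of $w$. Choose a finite subclass of $\mathcal H$ realizing every restriction to $\mathcal X_0$, and let $\nu$ range over distributions on this subclass. The function

$$(\nu,w)\mapsto\mathbb E_{h\sim\nu}\,w(\operatorname{err}(h))-\frac{16}{\lambda}\log\big(4\Psi_\mu(w)\big)$$

is continuous and linear in $\nu$. It is concave in $w$, because $\log\Psi_\mu$ is a log-sum-exp of linear functions. Both variables range over compact convex sets of finite dimension. The lemma now follows from (5) and the minimax theorem. ∎

The third lemma will supply a $\mu$ with small $\Psi_\mu$. For consistent learners, its first-moment version is due to Aden-Ali et al. (2024), whose level-set argument we follow. The optimal tail behavior underlies the analysis of majority-of-three by Rawal and Zhivotovskiy (2026). We include a proof that allows training errors.

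**Lemma 4.4.** *There is a universal $c_0>0$ with the following property. Let $\mathcal D$ be arbitrary, let $S\sim\mathcal D^m$, and let $T=\operatorname{err}(g(S))$ for a map $g:\mathcal Z^m\to\mathcal H$. Let $N$ be the number of entries of $S$ in $T$, and let $T'$ be an independent copy of $T$. Then*

$$\mathbb E\exp\big(c_0\,m\,\mathcal D(T\cap T')\big)\le2e^d\,\mathbb E\,2^N.$$

*Proof.* Put $b=d+\log\mathbb E\,2^N$.

*Step 1: errors in a fixed region.* Fix $\Gamma\subseteq\mathcal Z$, and put $a=m\mathcal D(\Gamma)$ and $\xi=m\mathcal D(T\cap\Gamma)$. Let $\tilde S$ be an independent copy of $S$. Let $N_h$ and $\tilde N_h$ count the entries of $S$ and $\tilde S$ in $\operatorname{err}(h)\cap\Gamma$.

Swap corresponding entries of the two samples independently with probability $1/2$. For fixed $h$, the mean of $(3/2)^{\tilde N_h}2^{-N_h}$ over the swaps is at most 1, since each pair contributes a factor of $1$ or $3/4$. If $M$ of the $2m$ entries lie in $\Gamma$, Sauer's lemma leaves at most $\sum_{i\le d}\binom Mi$ error patterns on them. Since $\mathbb E\binom Mi\le(2a)^i/i!$ and $d\le b$,

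$$\mathbb E\sup_{h\in\mathcal H}\,(3/2)^{\tilde N_h}2^{-N_h}\le\sum_{i\le d}\frac{(2a)^i}{i!}\le e^b(1+2a/b)^b.$$

Take $h=g(S)$ and integrate over $\tilde S$, using $1+x/2\ge e^{x/3}$ on $[0,1]$. This gives the same upper bound for $\mathbb E[e^{\xi/3}2^{-N}]$. By Cauchy–Schwarz,

$$\mathbb E\,e^{\xi/6}\le e^b(1+2a/b)^{b/2}.$$

Let $F$ be an event of probability $q>0$, and put $b'=b+\log(1/q)$. Jensen's inequality and the monotonicity of $b\log(1+2a/b)$ in $b$ give

$$\mathbb E[\xi\mid F]\le6\log\frac{\mathbb E\,e^{\xi/6}}{q}\le6b'+3b'\log(1+2a/b').\tag{6}$$

*Step 2: level sets.* Let $p(z)=\mathbb P(z\in T\mid F)$, and take $\Gamma=\{p>s\}$ for $s\in(0,1)$. The left side of (6) is then at least $sa$. So $x=a/b'$ satisfies $sx\le6+3\log(1+2x)$. For $x\ge1$ the right side is at most $Cx^{1/5}$, so in all cases $x\le Cs^{-5/4}$. Consequently, for a universal $C_1$,

$$\int p^{3/2}\,d\mathcal D=\frac32\int_0^1s^{1/2}\,\mathcal D(p>s)\,ds\le C_1\,\frac{b+\log(1/q)}{m}.\tag{7}$$

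*Step 3: moments.* Fix $k\ge1$, and draw $z_1,\dots,z_k$ from $\mathcal D$ independently of everything else. Put

$$q_j=\mathbb P(z_1,\dots,z_j\in T\mid z_1,\dots,z_j),\qquad\alpha_j=\frac32+\frac{j}{2k},$$

with $q_0=1$. Fix $z_1,\dots,z_{j-1}$. If $q_{j-1}=0$, then $q_j=0$. Otherwise apply (7) to $F=\{z_1,\dots,z_{j-1}\in T\}$:

$$\mathbb E_{z_j}\,q_j^{\alpha_j}\le q_{j-1}^{\alpha_j}\,C_1\frac{b+\log(1/q_{j-1})}{m}\le q_{j-1}^{\alpha_{j-1}}\,C_1\frac{b+k}{m}.$$

The last step uses $q^{1/(2k)}\log(1/q)\le k$. By induction,

$$\mathbb E\,\mathcal D(T\cap T')^k=\mathbb E\,q_k^2\le\big(C_1(b+k)/m\big)^k.$$

Take $c_0=1/(2eC_1)$. Since $(b+k)^k/k!\le e^{b+k}$, the exponential series has expectation at most $\sum_{k\ge0}2^{-k}e^b=2e^b$. ∎

We can now build the learner. It treats its own sample as the array $Z$ in the definition of CMI, forms the law of an empirical risk minimizer given that array, and rounds this law.

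**Proposition 4.5.** *For every $n$, there is a proper learner such that every distribution $\mathcal D$ satisfies*

$$\mathbb E R_{\mathcal D}(\mathcal A_n(S_n))\le C\Big(R_{\mathcal D}(\mathcal H)+\Delta_n+\frac dn\Big).$$

*For every $n$ and $\delta\in(0,1)$, there is a proper learner such that, under every $\mathcal D$, with probability at least $1-\delta$,*

$$R_{\mathcal D}(\mathcal A_n(S_n))\le C\Big(R_{\mathcal D}(\mathcal H)+\Delta_n+\frac{d+\log(1/\delta)}n\Big).$$

*Proof.* Both claims are trivial for $n<4$. Otherwise put $m=\lfloor n/4\rfloor$ and $\lambda=m\min\{c_0/4,1/8\}$, so that $cn\le\lambda\le2n$. Identify $\mathcal X$ with a subset of $\mathbb N$, and fix a deterministic empirical risk minimizer. The learner proceeds as follows.

1. Arrange the first $2m$ examples in a $2\times m$ array $Z$.
2. For $u\in\{0,1\}^m$, let $h_u$ be the empirical risk minimizer on $Z_u$. Let $\mu$ be the law of $h_u$ for uniform $u$.
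3. Let $\mathcal X_0$ consist of the points of $\mathcal X$ not exceeding the largest input in $Z$. Let $\nu$ be given by Lemma 4.3.

Fix $\mathcal D$, put $\rho=R_{\mathcal D}(\mathcal H)$, and let $\tau$ be the probability of an input outside $\mathcal X_0$. The inputs $x$ with $\mathcal D\{(x',y):x'>x\}>s$ form an initial segment of mass at most $1-s$. Hence $\mathbb P(\tau>s)\le e^{-2ms}$. Applying Lemma 4.3 to the restriction of $\mathcal D$ to $\mathcal X_0\times\mathcal Y$, we obtain

$$\bar R:=\mathbb E_{h\sim\nu}R_{\mathcal D}(h)\le\tau+C\Delta_n+\frac Cn\log\big(4\Psi_\mu(\mathcal D)\big).\tag{8}$$

We claim that

$$\mathbb E\,\Psi_\mu(\mathcal D)\le e^{d+n\rho+2}.\tag{9}$$

Choose $h^*\in\mathcal H$ with risk at most $\rho+1/n$. Suppose that $u$ and $u'$ differ in $\ell\ge m/4$ coordinates, and condition on the $m-\ell$ entries shared by $Z_u$ and $Z_{u'}$. Then $h_u$ and $h_{u'}$ are values of the same map on two independent samples from $\mathcal D^\ell$. The number of errors of $h_u$ on its $\ell$ unshared examples is at most the number $t^*$ of errors of $h^*$ on all of $Z_u$. Since $\lambda\le c_0\ell$, we may apply Lemma 4.4 and then remove the conditioning:

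$$\mathbb E\exp\big(\lambda\,\mathcal D(\operatorname{err}(h_u)\cap\operatorname{err}(h_{u'}))\big)\le2e^d\,\mathbb E\,2^{t^*}\le2e^{d+n\rho+1}.$$

By Hoeffding's inequality, at most an $e^{-m/8}$ fraction of the pairs $(u,u')$ have $\ell<m/4$. These contribute at most $e^{\lambda-m/8}\le1$ to $\Psi_\mu(\mathcal D)$. This proves (9).

For the first claim, output a draw from $\nu$. The bound follows from (8), (9), Jensen's inequality, and $\mathbb E\tau\le1/(2m)$.

For the second claim, combine (8) with the tail bound on $\tau$ and Markov's inequality for (9). With probability at least $1-\delta/2$,

$$\bar R\le C\Big(\rho+\Delta_n+\frac{d+\log(1/\delta)}n\Big).$$

Draw $L=\lceil\log_2(4/\delta)\rceil$ independent candidates from $\nu$. With probability at least $1-\delta/4$, one of them has risk at most $2\bar R$. Output a candidate with the fewest errors on the $n-2m\ge n/2$ unused examples.

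By the multiplicative Chernoff bounds, with probability at least $1-\delta/4$, every candidate $h$ has validation error within $R_{\mathcal D}(h)/2+C\log(8L/\delta)/n$ of its risk. The output then has risk at most $6\bar R+C\log(8L/\delta)/n$, as required. ∎

Our main result follows.

**Theorem 4.6.** *There are universal constants $c,C>0$ such that, for every $\mathcal H$ and every $n\ge d$,*

$$c\Big(\Delta_n+\frac dn\Big)\le r_n(\mathcal H)\le C\Big(\Delta_n+\frac dn\Big).$$

*Moreover, put $\epsilon_n(\delta)=\Delta_n+(d+\log(1/\delta))/n$. For all $n$, $\epsilon\in(0,1/8)$, and $\delta\in(0,1/100)$,*

$$\epsilon>C\epsilon_n(\delta)\quad\Longrightarrow\quad\mathcal M^{\mathcal H}_{\rm prop}(\epsilon,\delta)\le n\quad\Longrightarrow\quad\epsilon\ge c\,\epsilon_n(\delta).$$

*Proof.* Proposition 4.5 gives the upper bound on $r_n$ and the first implication.

Suppose that $\mathcal M^{\mathcal H}_{\rm prop}(\epsilon,\delta)\le n$. By (2), $(d+\log(1/\delta))/n\le C\epsilon$. By Lemma 4.1, $\Delta_n\le35\epsilon+6/n\le C\epsilon$. This is the second implication.

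Finally, Markov's inequality gives $\mathcal M^{\mathcal H}_{\rm prop}(\epsilon,1/200)\le n$ for every $\epsilon>200r_n$. If $200r_n<1/8$, the lower bound on $r_n$ follows from the second implication. Otherwise it follows from $\Delta_n+d/n\le2$. ∎

Passing from a learner to $\Delta_n$ and back improves the learner. The next corollary combines the lower bound of Theorem 4.6 with Proposition 4.5.

**Corollary 4.7.** *For every $n\ge d$ and $\delta\in(0,1)$, there is a proper learner that, under every distribution $\mathcal D$, with probability at least $1-\delta$, has risk at most*

$$C\Big(R_{\mathcal D}(\mathcal H)+r_n(\mathcal H)+\frac{\log(1/\delta)}{n}\Big).$$

For comparison, the usual way to amplify confidence trains on disjoint blocks and multiplies the sample size by $\log(1/\delta)$. The usual way to tolerate noise is uniform convergence, which gives a term $d\log(n/d)/n$ in place of $r_n(\mathcal H)$.

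**Corollary 4.8.** *Suppose that a proper learner for $\mathcal H$ has $\mathrm{CMI}_{\mathcal D}(\mathcal A_n)\le f$ and $\mathbb E\hat R_{S_n}(\mathcal A_n(S_n))\le t/n$ for every realizable $\mathcal D$ and every $n\ge d$. Then*

$$f+t\ge c\Big(d+\sup_{n\ge d}n\Delta_n\Big),$$

*and, for all $\epsilon,\delta\in(0,1)$,*

$$\mathcal M^{\mathcal H}_{\rm prop}(\epsilon,\delta)\le C\,\frac{f+t+\log(1/\delta)}{\epsilon}.$$

*Proof.* By (1), $r_n\le(3f+2t)/n$, so Theorem 4.6 gives the first bound. For the second, apply Corollary 4.7 with $n$ a large constant multiple of $(f+t+\log(1/\delta))/\epsilon$, rounded up. The first bound ensures that $n\ge d$. ∎

By the upper bound in Theorem 4.6, the first inequality is, up to a constant, the strongest that can be deduced from (1) and a lower bound on the risk. The second improves the estimate $(3f+2t)/(\epsilon\delta)$ of Haghifam et al. (2020) to one with the optimal dependence on $\delta$. Haghifam et al. (2021, Remark 2.4) point out that such a tail bound can fail for the low-CMI learner itself. Corollary 4.8 avoids this obstacle by changing the learner.

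**Remark 4.9** (Uniform convergence and refutation). Hollowness is at most $\sup_{\mathcal D}\mathbb E\sup_h\{R_{\mathcal D}(h)-2\hat R_{S_n}(h)\}$. It can be much smaller, because its two minima need not be attained at the same hypothesis. For the singletons on $\mathbb N$ together with the zero function, the uniform quantity has order $(\log n)/n$, while $r_n$, and hence $\Delta_n$, is $O(1/n)$.

One can also read small hollowness as saying that samples refute distributions that are far from realizable. Vadhan (2017) and Kothari and Livni (2018) prove equivalences between learning and refutation. Theirs concern the computational complexity of improper learning and the refutation of random labels. ◁

## 5. Discussion

Theorem 4.6 identifies the classes covered by Conjecture 1 of Haghifam et al. (2020): a class is properly learnable at the rate $O(d/n)$ if and only if $\Delta_n=O(d/n)$. The learner attaining this rate is randomized, and we make no claim about its running time. Countability of $\mathcal X$ is used only to choose $\mathcal X_0$ and to avoid questions of measurability.

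We have not bounded the CMI of this learner, so their conjecture remains open. Our results suggest a form of it that applies to every class and has no learning hypothesis.

**Conjecture 1.** *Let $f=d+\sup_{n\ge d}n\Delta_n(\mathcal H)$. Some proper learner for $\mathcal H$ has $\mathrm{CMI}_{\mathcal D}(\mathcal A_n)\le Cf$ and $\mathbb E\hat R_{S_n}(\mathcal A_n(S_n))\le Cf/n$ for every $n$ and every realizable $\mathcal D$.*

By Corollary 4.8, this would be optimal for every class. A natural first step is the version for evaluated CMI, which measures only the information in the losses on $Z$. Hanneke and Wang (2026) prove its improper counterpart.
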